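\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cW{{\mathcal W}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Len}{Len}

\title{A Short Proof of the Selection Theorem for\\ Mean-Field Neural Networks via Mode Connectivity}
\author{Claude}
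\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give an elementary proof of the nonvanishing selection theorem of Acciaio, Heiss, Pammer and Yan: if the training of a two-layer mean-field network converges to a global minimizer, then no global minimizer is closer to the initialization in the gradient-weighted pseudo-distance $d_G$. The proof joins any two minimizers by an explicit path of minimizers, along which the weight vanishes. It needs no control theory, no compactness and no property of the gradient flow. It also gives a stronger conclusion: all global minimizers are at the same $d_G$-distance from the initialization. We further derive the non-asymptotic early-stopping bound of the same authors, with a smaller error term, from a single convexity estimate.
\end{abstract}

\section{Introduction}\label{sec:1}

An overparametrized neural network can fit its training data in many ways, and the fitted networks may behave very differently on new inputs \citep{Zhang}. The theory of \emph{implicit regularization} asks which of them the training algorithm finds. For linear least squares the answer is classical: gradient descent finds the interpolator nearest to its starting point; see, e.g., \citet{Gunasekar}.

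For wide two-layer networks, training is described by a Wasserstein gradient flow $(\mu_t)_{t\ge0}$ of a loss functional $L$ on parameter distributions \citep{ChizatBach,Mei}. In this setting one may ask:
\begin{quote}
\textit{Is the limit of training still a global minimizer nearest to the initialization, for a suitable notion of distance?}
\end{quote}
\citet[Theorem~4.8]{AHPY} answer yes, for the pseudo-distance $d_G$ obtained by weighting Wasserstein length with the norm $G$ of the gradient of $L$. This \emph{nonvanishing selection theorem} is their answer to the open question posed in their paper, and it is the main result reproved here. Their argument represents $L$ as the value of a McKean--Vlasov control problem, shows that $\mu_T$ minimizes the loss plus a finite-horizon action, and lets $T\to\infty$. The passage to the limit rests on a reparametrization of curves and on lower semicontinuity of the action.

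We argue from the shape of the set of minimizers instead. A mean-field network can be split into two identical halves. One half can take over the whole output, and the other half is then free to move. This connects any two minimizers through minimizers. Since $G$ vanishes on minimizers, the connecting path has zero weighted length, and the theorem follows.

\paragraph{Our contributions.}
We work under the standing assumptions of \citet{AHPY} and use none of their results.
\begin{itemize}
\item We prove the selection theorem in a stronger form: $d_G(\mu,\cdot)$ is constant on $\arg\min L$ for every initialization $\mu$, whether or not training converges (Theorem~\ref{thm:selection}).
\item We prove their early-stopping bound \citep[Theorem~4.16]{AHPY}, with the error $CT[1+m_2(\mu)+TL(\mu)]^2$ replaced by $CT[1+m_2(\mu)]^2$. The penalized loss is not required to have a minimizer (Theorem~\ref{thm:stopping}).
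\item We clarify what these results say about regularization. In particular, minimizing $d_G(\mu,\cdot)$ excludes no global minimizer (Section~\ref{sec:interpretation}).
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:2} contains the definitions. The complete proof of the selection theorem is in Section~\ref{sec:infinite}. Section~\ref{sec:short} treats early stopping and can be read independently. Section~\ref{sec:interpretation} interprets the two theorems. Appendix~\ref{apx} proves a complement on which neither theorem depends.

\subsection{Related Literature}

The statements we reprove, and the use of $d_G$ to study training, are due to \citet{AHPY}. We know of no other proof of their selection theorem. Gradient flows in metric spaces are treated by \citet{AGS}. Discounted value functions and associated Finsler-type distances for such flows appear in \citet{RSSS}.

The path in our proof is adapted from the literature on \emph{mode connectivity}. \citet{Freeman}, \citet{Venturi} and \citet{Nguyen} study low-loss paths and connectedness of sublevel sets for wide finite networks. The closest construction is that of \citet{Kuditipudi}. They connect networks that tolerate the removal of half their neurons by alternating two moves: interpolating output weights, and relocating neurons whose output weight is zero. \citet{Shevchenko} apply this idea to finite networks trained in the mean-field scaling, with a loss barrier that vanishes as the width grows. We use the same two moves. What we add is the observation that for measures they give a $\cW_2$-Lipschitz path with no barrier between arbitrary minimizers, and that this implies the selection theorem.

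For early stopping we use the standard device of bounding a Moreau--Yosida envelope through a global slope; see \citet[Chapters~1--3]{AGS} for these notions. Our constant $K^2$ is the one with which \citet[Lemma~4.4]{AHPY} bound $G^2$. We show that $K$ also controls the decrease of the loss over arbitrary distances.

\subsection{Notations}

The parameter space is $\Theta:=\R\times\R^{d+1}$. In $\theta=(w,u)$, the scalar $w$ is the output weight, and $u=(a,b)$ collects the input weights and the bias. We write $\cP_2(\Theta)$ for the probability measures $\mu$ on $\Theta$ with $m_2(\mu):=\int|\theta|^2\,\mu(\d\theta)<\infty$. The Wasserstein distance $\cW_2(\mu,\nu)$ is the minimum of $(\E|X-Y|^2)^{1/2}$ over random variables $X\sim\mu$ and $Y\sim\nu$.

\section{Problem Setup}\label{sec:2}

\subsection{Preliminaries}

A curve $\eta:I\to\cP_2(\Theta)$ belongs to $AC^2(I)$ if there is $m\in L^2(I)$ with $\cW_2(\eta_s,\eta_t)\le\int_s^t m(r)\,\d r$ for all $s\le t$ in $I$. This includes Lipschitz curves on compact intervals. The metric derivative $|\eta'|(t):=\lim_{s\to t}\cW_2(\eta_s,\eta_t)/|s-t|$ of such a curve exists a.e.\ and is the smallest admissible $m$ \citep[Theorem~1.1.2]{AGS}.

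\begin{definition}[Weighted length]
For a Borel function $G:\cP_2(\Theta)\to[0,\infty]$ and $\eta\in AC^2(I)$, set $\Len_G(\eta):=\int_I G(\eta_t)\,|\eta'|(t)\,\d t$, and define
\[
d_G(\mu,\nu):=\inf\big\{\Len_G(\eta):\ \eta\in AC^2([0,1]),\ \eta_0=\mu,\ \eta_1=\nu\big\}.
\]
\end{definition}

The weighted length is additive under concatenation and unchanged by affine changes of time. In particular, curves on any compact interval may be used in the infimum.

\subsection{The mean-field network}

Fix data $(x_k,y_k)\in\R^d\times\R$ for $1\le k\le M$, and put $\bar x_k:=(x_k,1)$ and $R:=\max_k|x_k|$. The following conditions are those of \citet[Assumption~4.1]{AHPY}, and are in force throughout.

\begin{assumption}\label{ass}
There are constants $S_0,\beta>0$ such that:
\begin{itemize}
\item[(i)] the activation $\sigma:\R\to\R$ is differentiable, with $|\sigma|\le S_0$ and $|\sigma'|\le S_0$;
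\item[(ii)] the loss $\tilde L\in C^1(\R)$ is convex, $\tilde L'$ is $\beta$-Lipschitz, and $\min\tilde L=0$.
\end{itemize}
\end{assumption}

On the training inputs, the outputs of a neuron $\theta$ and of a network $\nu\in\cP_2(\Theta)$ are
\[
\varphi(\theta):=\big(w\,\sigma(u\cdot\bar x_k)\big)_{k=1}^M,
\qquad
F(\nu):=\int_\Theta\varphi\,\d\nu\in\R^M.
\]
The empirical loss is
\[
L(\nu):=\cR(F(\nu)),\qquad \cR(z):=\frac1M\sum_{k=1}^M\tilde L(z_k-y_k),
\]
and $\cM:=\arg\min_{\cP_2(\Theta)}L$ is its set of global minimizers. We do not assume that $\min L=0$. The linear derivative of $L$ at $\nu$ and the norm of its Wasserstein gradient are
\begin{equation}\label{eq:G}
h_\nu(\theta):=\nabla\cR(F(\nu))\cdot\varphi(\theta),
\qquad
G(\nu):=\|\nabla_\theta h_\nu\|_{L^2(\nu)}.
\end{equation}
From now on, $G$ denotes this weight. It is Borel, being a continuous function of finitely many integrals against $\nu$.

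\begin{definition}[Gradient flow]
A \emph{gradient flow} of $L$ from $\mu$ is a curve $(\mu_t)_{t\ge0}$ that belongs to $AC^2([0,T])$ for every $T>0$, starts at $\mu_0=\mu$, and satisfies
\begin{equation}\label{eq:flow}
-\frac{\d}{\d t}L(\mu_t)=|\mu'|^2(t)=G^2(\mu_t)\qquad\text{for a.e.\ }t>0.
\end{equation}
\end{definition}

\section{Selection and Early Stopping}\label{sec:3}

\subsection{Selection under infinite training time}\label{sec:infinite}

The second assertion below is Theorem~4.8 of \citet{AHPY}.

\begin{theorem}[Selection]\label{thm:selection}
For every $\mu\in\cP_2(\Theta)$, the function $d_G(\mu,\cdot)$ is constant on $\cM$. In particular, if a gradient flow of $L$ from $\mu$ converges in $\cW_2$ to some $\mu_\infty\in\cM$, then
\begin{equation}\label{eq:selection}
\mu_\infty\in\arg\min\big\{d_G(\mu,\nu):\ \nu\in\cM\big\}.
\end{equation}
\end{theorem}

The proof rests on two facts about minimizers.

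\begin{lemma}\label{lem:minimizers}
\textnormal{(i)} $G=0$ on $\cM$.\quad \textnormal{(ii)} Any two points of $\cM$ are joined by a Lipschitz curve in $\cM$.
\end{lemma}

\begin{proof}
(i) Let $\nu\in\cM$. For every $\theta\in\Theta$,
\[
0\le\frac{\d}{\d s}\Big|_{s=0^+}L\big((1-s)\nu+s\delta_\theta\big)=h_\nu(\theta)-\int_\Theta h_\nu\,\d\nu .
\]
Thus $h_\nu$ is bounded below. Since it is linear in $w$, it vanishes identically, and so $G(\nu)=0$.

(ii) Let $\nu_0,\nu_1\in\cM$. By symmetry, it suffices to join $\nu_0$ to $\frac12(\nu_0+\nu_1)$. Take independent random variables $(w_0,u_0)\sim\nu_0$ and $(w_1,u_1)\sim\nu_1$. Consider the three curves
\[
\eta_t:=\tfrac12\Law(X_t)+\tfrac12\Law(Y_t),\qquad t\in[0,1],
\]
given by the rows of the following table. The last column follows from the linearity of $\varphi$ in $w$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c}
 & X_t & Y_t & F(\eta_t)\\ \hline
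\text{switch one half off} & \big((1+t)w_0,\,u_0\big) & \big((1-t)w_0,\,u_0\big) & F(\nu_0)\\
\text{move it} & (2w_0,\,u_0) & \big(0,\,(1-t)u_0+tu_1\big) & F(\nu_0)\\
\text{switch it on} & \big((2-t)w_0,\,u_0\big) & (tw_1,\,u_1) & (1-\tfrac t2)F(\nu_0)+\tfrac t2F(\nu_1)
\end{array}
\]
The first curve starts at $\nu_0$, each curve ends where the next begins, and the third ends at $\frac12(\nu_0+\nu_1)$. All three stay in $\cM$, because $\cR$ is convex and equals $\min L$ at $F(\nu_0)$ and at $F(\nu_1)$. They are Lipschitz, because $X_t$ and $Y_t$ are square integrable and affine in $t$:
\[
\cW_2^2(\eta_s,\eta_t)\le\tfrac12|t-s|^2\big(\E|X_1-X_0|^2+\E|Y_1-Y_0|^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Let $\nu_0,\nu_1\in\cM$. By Lemma~\ref{lem:minimizers}, there is a Lipschitz curve from $\nu_0$ to $\nu_1$ on which $G=0$. Appending it to any $AC^2$ curve from $\mu$ to $\nu_0$ gives an $AC^2$ curve from $\mu$ to $\nu_1$ with the same weighted length. Hence $d_G(\mu,\nu_1)\le d_G(\mu,\nu_0)$, and exchanging $\nu_0$ and $\nu_1$ gives equality. The set in \eqref{eq:selection} is therefore all of $\cM$, and it contains $\mu_\infty$.
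\end{proof}

\begin{remark}[Other descriptions of $G$]
\citet{AHPY} describe the weight in three ways, which they identify: as \eqref{eq:G}, as the metric slope
\[
|\partial L|(\nu):=\limsup_{\rho\to\nu}\frac{(L(\nu)-L(\rho))^+}{\cW_2(\nu,\rho)},
\]
and as $\sqrt{2(\ell_0-v_0)}$. Here $\ell_0(\nu):=L(\nu)+\frac12\|\nabla h_\nu\|_{L^2(\nu)}^2$, and $v_0(\nu)$ is the infimum of $\int_0^\infty e^{-t}\big(\frac12|\eta'|^2(t)+\ell_0(\eta_t)\big)\d t$ over curves starting at $\nu$.

Our proof does not rely on these identifications, since each expression vanishes at every $\nu\in\cM$. For the slope this is immediate. For the last expression, $\ell_0\ge\min L$ everywhere, with equality at $\nu$ by Lemma~\ref{lem:minimizers}(i). The constant curve is thus optimal, and $v_0(\nu)=\ell_0(\nu)$.
\end{remark}

\begin{remark}[ReLU]
Lemma~\ref{lem:minimizers}(ii) uses only that $\cR$ is convex and that $\varphi$ is linear in $w$ and integrable against all measures in $\cP_2(\Theta)$. So $d_G(\mu,\cdot)$ is also constant on $\cM$ for ReLU and clipped ReLU networks, for any Borel weight $G$ that vanishes on $\cM$. No higher moments are needed.
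\end{remark}

\subsection{Early stopping under a finite time horizon}\label{sec:short}

For an initialization $\mu\in\cP_2(\Theta)$ and a stopping time $T>0$, define
\[
\Phi_T(\nu):=L(\nu)+\frac1{2T}\cW_2^2(\mu,\nu),
\qquad
K(\mu):=S_0\sqrt{2\beta(1+R^2)\,L(\mu)\,(1+m_2(\mu))}.
\]
We first record two consequences of Assumption~\ref{ass}. Since $\tilde L'$ is $\beta$-Lipschitz, we have $0\le\tilde L(r-\tilde L'(r)/\beta)\le\tilde L(r)-\tilde L'(r)^2/(2\beta)$. By Cauchy--Schwarz, this gives
\begin{equation}\label{eq:selfbound}
\|\nabla\cR(z)\|_1=\frac1M\sum_{k=1}^M|\tilde L'(z_k-y_k)|\le\sqrt{2\beta\,\cR(z)}.
\end{equation}
Next, let $r_*$ minimize $\tilde L$. From $\tilde L(r)\le\frac\beta2(r-r_*)^2$ and $\|F(\mu)\|_\infty^2\le S_0^2\,m_2(\mu)$ we obtain
\begin{equation}\label{eq:growth}
L(\mu)\le A\,(1+m_2(\mu)),\qquad A:=\beta S_0^2+\frac\beta M\sum_{k=1}^M(y_k+r_*)^2.
\end{equation}
Thus the additional growth condition of \citet[Assumption~4.12]{AHPY} always holds.

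\begin{lemma}\label{lem:slope}
For all $\mu,\nu\in\cP_2(\Theta)$, we have $L(\mu)-L(\nu)\le K(\mu)\,\cW_2(\mu,\nu)$.
\end{lemma}

\begin{proof}
Let $\theta=(w,u)$ and $\hat\theta=(\hat w,\hat u)$. Changing first $u$ and then $w$ gives
\begin{equation}\label{eq:neuron}
\|\varphi(\hat\theta)-\varphi(\theta)\|_\infty
\le S_0\sqrt{1+R^2}\,|w|\,|\hat u-u|+S_0|\hat w-w|
\le\lambda(\theta)\,|\hat\theta-\theta|,
\end{equation}
where $\lambda(\theta):=S_0\sqrt{(1+R^2)(1+|\theta|^2)}$ does not depend on $\hat\theta$. Integrating against an optimal coupling and using Cauchy--Schwarz, we get $\|F(\mu)-F(\nu)\|_\infty\le\|\lambda\|_{L^2(\mu)}\cW_2(\mu,\nu)$. By convexity of $\cR$ and \eqref{eq:selfbound},
\[
L(\mu)-L(\nu)\le\nabla\cR(F(\mu))\cdot\big(F(\mu)-F(\nu)\big)
\le\sqrt{2\beta L(\mu)}\;\|\lambda\|_{L^2(\mu)}\,\cW_2(\mu,\nu).
\]
The right-hand side equals $K(\mu)\,\cW_2(\mu,\nu)$.
\end{proof}

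Since $TL(\mu)\ge0$, the next result contains Theorem~4.16 of \citet{AHPY}.

\begin{theorem}[Early stopping]\label{thm:stopping}
Let $C:=A\beta S_0^2(1+R^2)$. For every $\mu\in\cP_2(\Theta)$, every gradient flow of $L$ from $\mu$ and every $T>0$,
\[
0\le\Phi_T(\mu_T)-\inf_\nu\Phi_T(\nu)\le\frac T2K(\mu)^2\le CT\,[1+m_2(\mu)]^2 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slope} and \eqref{eq:growth}, $L$ is Lipschitz on bounded sets, so $t\mapsto L(\mu_t)$ is absolutely continuous on $[0,T]$. Cauchy--Schwarz and \eqref{eq:flow} then give
\begin{equation}\label{eq:energy}
\frac1T\cW_2^2(\mu,\mu_T)\le\int_0^T|\mu'|^2(t)\,\d t=L(\mu)-L(\mu_T).
\end{equation}
Hence $\Phi_T(\mu_T)\le L(\mu)$. For any $\nu$, Lemma~\ref{lem:slope} with $s:=\cW_2(\mu,\nu)$ gives
\[
\Phi_T(\nu)\ge L(\mu)-K(\mu)s+\frac{s^2}{2T}\ge L(\mu)-\frac T2K(\mu)^2 .
\]
Subtracting proves the middle inequality of the theorem. The last one follows from \eqref{eq:growth}.
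\end{proof}

\subsection{Interpretation of the two theorems}\label{sec:interpretation}

Theorem~\ref{thm:selection} shows that every global minimizer has property \eqref{eq:selection}, however it was obtained. In particular, this property alone does not bound the size of the parameters. Indeed, let $(w,u)\sim\nu\in\cM$ and $s\in\R$. The measure $\frac12\Law(w+s,u)+\frac12\Law(w-s,u)$ has the same output as $\nu$, so it is also a $d_G$-nearest minimizer. Its second moment is $m_2(\nu)+s^2$.

Similarly, the only property of $\mu_T$ needed for Theorem~\ref{thm:stopping} is $\Phi_T(\mu_T)\le L(\mu)$. The untrained network $\mu$ has this property too, so it obeys the same bound.

When training converges to a minimizer, the dynamics do determine the common distance.

\begin{proposition}\label{prop:value}
If some gradient flow of $L$ from $\mu$ converges in $\cW_2$ to a point of $\cM$, then $d_G(\mu,\nu)=L(\mu)-\min L$ for every $\nu\in\cM$.
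\end{proposition}

The proof is given in Appendix~\ref{apx}.

\section{Conclusion, Limitations and Future Work}

The selection theorem holds because the minimizers of the mean-field loss are connected by curves of zero weighted length. The early-stopping bound holds because the loss decreases at most linearly in the distance from the initialization. Neither proof needs the control representation or the $\Gamma$-convergence result of \citet[Theorems~2.18 and~3.3]{AHPY}. Those results concern general functionals, and we have not reproved them.

Our path splits neurons, so it does not stay among networks of a fixed finite width. Our results also do not say that mean-field training lacks an implicit bias, only that $d_G$ does not detect one among global minimizers. It would be interesting to find a tractable functional that separates these minimizers and is minimized by the limit of training. By Lemma~\ref{lem:minimizers}(ii), it cannot be a distance obtained by weighting Wasserstein length with a function that vanishes on $\cM$.

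\appendix
\section{Proof of Proposition~\ref{prop:value}}\label{apx}

The argument is the usual calibration by an upper gradient. It is the analogue for lengths of \citet[Proposition~3.7]{AHPY}.

\begin{proof}
\textbf{Step 1 (Lower bound).}
Let $\rho_n,\rho\in\cP_2(\Theta)$ with $0<s_n:=\cW_2(\rho,\rho_n)\to0$. By gluing optimal couplings, choose $X\sim\rho$ and $X_n\sim\rho_n$ on one probability space with $\E|X_n-X|^2=s_n^2$. Write
\[
\varphi(X_n)-\varphi(X)=D\varphi(X)(X_n-X)+e_n\,|X_n-X|,
\]
with $e_n:=0$ where $X_n=X$. Since $\varphi$ is differentiable, $e_n\to0$ in probability. By \eqref{eq:neuron}, each component of $\varphi$ satisfies $|\nabla\varphi_k|\le\lambda$, and $\|e_n\|_\infty\le2\lambda(X)\in L^2$. So $e_n\to0$ in $L^2$ by dominated convergence. Taking expectations and using the differentiability of $\cR$, we get
\[
L(\rho_n)-L(\rho)=\E\big[\nabla h_\rho(X)\cdot(X_n-X)\big]+o(s_n).
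\]
Hence $|L(\rho_n)-L(\rho)|\le(G(\rho)+o(1))\,s_n$.

Now let $\eta\in AC^2([0,1])$ join $\mu$ to $\nu\in\cM$. The function $L\circ\eta$ is absolutely continuous, since $L$ is Lipschitz on bounded sets. The preceding estimate gives $|(L\circ\eta)'(t)|\le G(\eta_t)|\eta'|(t)$ a.e. Integrating and minimizing over $\eta$ yields $d_G(\mu,\nu)\ge L(\mu)-\min L$.

\medskip
\noindent\textbf{Step 2 (Upper bound).}
Let $\mu_\infty\in\cM$ be the limit of the flow. By \eqref{eq:flow} and \eqref{eq:energy}, the flow on $[0,T]$ has weighted length $L(\mu)-L(\mu_T)\le L(\mu)-\min L$. Continue it by the curve $t\mapsto\Law((1-t)X+tY)$, $t\in[0,1]$, where $(X,Y)$ is now an optimal coupling of $\mu_T$ and $\mu_\infty$. This curve has speed at most $\cW_2(\mu_T,\mu_\infty)$ and stays within that distance of $\mu_\infty$.

From \eqref{eq:selfbound} and $|\nabla\varphi_k|\le\lambda$ we have $G\le K$, and $K$ is bounded on bounded sets by \eqref{eq:growth}. The weighted length of the added curve therefore tends to $0$ as $T\to\infty$. Thus $d_G(\mu,\mu_\infty)\le L(\mu)-\min L$, and Theorem~\ref{thm:selection} extends this bound to every $\nu\in\cM$.
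\end{proof}

\end{document}
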